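\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{rmrk}{Remark}
\newtheorem{assm}{Assumption}
\newtheorem{lemma}{Lemma}

\def\rea{\mathbb{R}}
\def\call{\mathcal{L}}
\def\calj{\mathcal{J}}
\def\hal{\tfrac12}
\def\col{\mathrm{col}}
\def\sat{\mathrm{sat}}
\def\dz{\mathrm{dz}}
\def\tw{\tilde\omega}
\def\kmin{k_p^{\tt min}}

\begin{document}

\begin{frontmatter}

\title{Salient Permanent Magnet Synchronous Motors with Friction are Globally
Asymptotically Stabilizable with Current-Limited Nested PI Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A permanent magnet synchronous motor is usually driven by a speed PI whose
limited output is the reference of a current PI. We prove that this cascade,
without decoupling or feedforward terms, is globally asymptotically stable for
motors of arbitrary saliency. The conditions are that there is some viscous
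friction, that the unknown constant load can be balanced within the current
limit, and that the proportional gain of the current PI is large enough. The
speed gains are arbitrary positive numbers, and the reference may follow the
maximum torque per Ampere curve. Friction is not needed if anti-windup is used
and the proportional gain grows linearly with the speed error. We also prove
that the limiter cannot be omitted. Without it, the closed loop of a non-salient
motor with friction has an open set of unbounded solutions whenever the
proportional gain exceeds an explicit value, whatever the other three positive
gains are.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

The standard speed controller of a permanent magnet synchronous motor (PMSM) has
three parts: a PI acting on the speed error, a limiter that keeps the resulting
current reference within the rating of the drive, and a PI acting on the current
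errors. Ortega, Monshizadeh, Monshizadeh, Bazylev and Pyrkin \cite{ORT} analysed
the last part. Their Proposition~1 gives global asymptotic stability (GAS) of
the operating point with zero direct current, if there is viscous friction and
the proportional gain is large. The current reference there is a constant,
computed from the exact load, friction and magnet flux. Their Proposition~2
estimates the load, using in addition the exact inductances and inertia. Among
the questions left open in \cite{ORT} are the analysis of the speed PI, the use
of a nonzero direct current, and the need for friction.

The closest later result that we know of is due to Verrelli and Tomei
\cite{VT}. For \emph{non-salient} motors they prove GAS, with exponential
convergence on compact sets, of what they call the smooth version of the
standard scheme, outer PI included. Other global designs modify the controller,
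for instance with additional nonlinear terms \cite{HER} or with a different
linear feedback \cite{LOR}. We are not aware of a global result for the plain
nested PI on a salient motor, where the reluctance torque adds cubic terms to
the derivative of the usual Lyapunov function.

This paper gives such a result. Its contributions are the following; in the
first two the load must be compatible with the current limit.
\begin{itemize}
\item With friction, the current-limited nested PI is GAS for any saliency and
any positive speed gains, once the proportional current gain is large enough
(Proposition~\ref{pro1}). The controller uses neither the load nor exact motor
parameters. The reference may move along any Lipschitz curve on which the torque
increases at a positive rate, in particular the maximum torque per Ampere (MTPA)
curve.
\item Without friction, and with anti-windup, the result is global if the
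proportional gain is scheduled with the speed error, and semiglobal if it is
constant (Proposition~\ref{pro2}). For a loaded frictionless motor with a small
integral gain, no constant proportional gain gives GAS
(Proposition~\ref{pro3}).
\item Without the limiter the scheme is the linear cascade of
\cite[Remark~2]{ORT}. For a non-salient motor with friction, this cascade fails
to be GAS for \emph{every} sufficiently large proportional gain
(Proposition~\ref{pro4}).
\end{itemize}
As in \cite{ORT}, the starting point is the incremental energy of \cite{JAY}. We
add to it a classical Lur'e integral \cite{KHA} and a new cross term, which is
active only for large currents and removes the cubic terms due to saliency.

Section~\ref{sec2} contains the models and Section~\ref{sec3} the controller.
Dissipation inequalities for the two loops are derived in Section~\ref{sec4}.
The four propositions are proved in Section~\ref{sec5}, and Section~\ref{sec6}
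lists what remains open.

\noindent{\bf Notation.} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the
induced matrix norm, and $\|x\|_A^2:=x^\top Ax$. Equilibrium values carry a
star, and $\tilde x:=x-x^\star$. For $c>0$ we set
$\sat_c(x):=\max\{-c,\min\{x,c\}\}$ and $\dz_c(x):=x-\sat_c(x)$, componentwise
for vectors. Locally Lipschitz functions of the state are absolutely continuous
along solutions, and relations between their derivatives are meant for almost
every $t$. In this sense, for scalar $x(t)$, the derivative of $\sat_c(x)$ is
$\dot x$ where $|x|<c$ and zero elsewhere, and that of $\dz_c(x)$ is $\dot x$
where $|x|>c$ and zero elsewhere.

\section{Motor Models}
\label{sec2}

\subsection{Standard $dq$ model}

We use the same model as \cite{ORT}, see also \cite{KRA}:
\begin{equation}
\label{sys}
\begin{split}
L_d\tfrac{di_d}{dt}&=-R_si_d+\omega L_qi_q+v_d\\
L_q\tfrac{di_q}{dt}&=-R_si_q-\omega L_di_d-\omega\Phi+v_q\\
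J\dot\omega&=-R_m\omega+n_p[(L_d-L_q)i_d+\Phi]i_q-\tau_L.
\end{split}
\end{equation}
Here $i:=\col(i_d,i_q)$ is the current, $u:=\col(v_d,v_q)$ the voltage and
$\omega$ the electrical speed. The constants $L_d,L_q,R_s,\Phi,J,n_p$ are
positive, $R_m\ge0$ is the friction coefficient, and the load torque $\tau_L$ is
constant. Put
\begin{gather*}
M:=\frac{J}{n_p},\quad b:=\frac{R_m}{n_p},\quad \tau:=\frac{\tau_L}{n_p},\quad
\Delta:=L_d-L_q,\\
\call:=\begin{bmatrix}L_d&0\\0&L_q\end{bmatrix},\qquad
\calj:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\end{gather*}
and let $\bar L$ and $\underline L$ be the larger and the smaller inductance.
With the flux and the normalized torque
\begin{align*}
\lambda(i)&:=\call i+\col(\Phi,0),\\
T(i)&:=i^\top\calj\lambda(i)=(\Phi+\Delta i_d)i_q,
\end{align*}
the model reads
\begin{equation}
\label{com}
\begin{split}
\call\tfrac{di}{dt}&=-R_si-\omega\calj\lambda(i)+u\\
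M\dot\omega&=-b\omega+T(i)-\tau .
\end{split}
\end{equation}

\subsection{Incremental model}

The current reference is obtained from a scalar command $s$ as
\begin{equation}
\label{ref}
r:=\gamma(\sat_{\bar s}(s)),
\end{equation}
where the limit $\bar s>0$ and the curve $\gamma:[-\bar s,\bar s]\to\rea^2$ are
chosen by the designer. The desired speed $\omega^\star$ is constant.

\begin{assm}\em
\label{ass1}
The curve $\gamma$ is Lipschitz with constant $\ell$, and there is $m>0$ such
that, for $s_2\ge s_1$,
$$
T(\gamma(s_2))-T(\gamma(s_1))\ge m(s_2-s_1).
$$
\end{assm}

\begin{assm}\em
\label{ass2}
The load can be balanced strictly within the limit:
$$
T(\gamma(-\bar s))<\tau+b\omega^\star<T(\gamma(\bar s)).
$$
\end{assm}

\begin{rmrk}\rm
\label{rem1}
The choice of \cite{ORT} corresponds to $\gamma(s)=\col(0,s)$, with $m=\Phi$.
The MTPA curve, computed from estimates $\hat\Phi>0$ and $\hat\Delta$, is
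$\gamma(s)=\col(\varphi(s),s)$ with
$$
\varphi(s)=\frac{2\hat\Delta s^2}{\hat\Phi+\sqrt{\hat\Phi^2+4\hat\Delta^2s^2}}.
$$
If $\hat\Delta\Delta\ge0$, then $\Delta\varphi(s)s$ is nondecreasing. So
Assumption~\ref{ass1} holds with $m=\Phi$ and $\ell=\sqrt2$, however inaccurate
the estimates are. A constant direct current $i_d^0$ with $\Phi+\Delta i_d^0>0$
is admissible too. Assumption~\ref{ass2} plays the role of the load bound in
\cite[Assumption~1]{ORT}.
\end{rmrk}

Under these assumptions there is a unique $s^\star\in(-\bar s,\bar s)$ such that
$i^\star=r^\star:=\gamma(s^\star)$ satisfies $T(i^\star)=\tau+b\omega^\star$.
The corresponding voltage is
$u^\star=R_si^\star+\omega^\star\calj\lambda(i^\star)$. Define
$$
e:=i-r,\quad f:=T(r)-T(i^\star),\quad T_e:=T(i)-T(r).
$$
Thus $f=f(s)$ is the commanded torque increment and $T_e$ is the torque error
caused by the current error $e$. With $Z:=R_sI_2+\omega^\star\calj\call$,
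subtracting the equilibrium from \eqref{com} gives
\begin{align}
\label{ince}
\call\tfrac{di}{dt}&=\tilde u-Z(e+\tilde r)-\tw\calj\lambda(i)\\
\label{incm}
M\dot\omega&=-b\tw+f+T_e .
\end{align}
Since $\lambda(i)=\lambda(r)+\call e$, we have
\begin{equation}
\label{te}
T_e=e^\top\calj\lambda(i)+r^\top\calj\call e .
\end{equation}
Let $S:=2\max|\gamma|$ and $c_0:=\Phi+\hal|\Delta|S$. The function $f$ is
nondecreasing and has the sign of $\tilde s$. Assumption~\ref{ass1} and the
expansion $T_e=\Phi e_q+\Delta(r_de_q+r_qe_d+e_de_q)$ give
\begin{equation}
\label{bou}
\begin{gathered}
|\tilde r|\le\min\{S,\tfrac{\ell}{m}|f|\},\qquad |f|\le c_0S,\\
|T_e|\le c_0|e|+\hal|\Delta||e|^2 .
\end{gathered}
\end{equation}

\section{Problem Formulation}
\label{sec3}

The currents and the speed are measured. The command in \eqref{ref} comes from
the speed PI
\begin{equation}
\label{pis}
\dot\chi=\tw+a_W\dz_{\bar s}(s),\qquad s=-a_I\chi-a_P\tw,
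\end{equation}
where $a_P,a_I>0$. The term with $a_W\ge0$ is the usual back-calculation
anti-windup \cite{AST}. The voltage comes from the current PI
\begin{equation}
\label{pic}
\dot x_c=e,\quad u=-K_Ix_c-ke,\quad k:=k_p(1+\nu|\tw|),
\end{equation}
where $K_I=K_I^\top>0$, $k_p>0$ and $\nu\ge0$. The ordinary PI is the case
$\nu=0$. The closed loop has a locally Lipschitz vector field and the
equilibrium
\begin{equation}
\label{equ}
(i,\omega,\chi,x_c)=\bigl(i^\star,\omega^\star,-s^\star/a_I,-K_I^{-1}u^\star\bigr).
\end{equation}
We ask whether a large $k_p$ makes the equilibrium GAS in three scenarios.
\begin{description}
\item[S1] Friction is present and the gains are constant: $R_m>0$, $\nu=0$.
\item[S2] Friction may be absent: $R_m\ge0$.
\item[S3] There is no limiter. That is, $\nu=0$ and \eqref{ref}, \eqref{pis} are
replaced by
\begin{equation}
\label{lin}
\dot\chi=\tw,\qquad r=\col(0,-a_I\chi-a_P\tw).
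\end{equation}
\end{description}
The general stability results use the condition
\begin{equation}
\label{ki}
\bar L\|K_I\|\le k_p^2 .
\end{equation}

\begin{rmrk}\rm
For any given $K_I$, \eqref{ki} is just one more lower bound on $k_p$. For
$K_I=k_iI_2$ it says that the polynomial $\bar Lz^2+k_pz+k_i$ has damping ratio
at least $1/2$.
\end{rmrk}

\section{Passivity Analysis}
\label{sec4}

We show that the two loops exchange the power $\tw T_e$, up to terms that are at
most quadratic. Assumptions~\ref{ass1} and~\ref{ass2} hold throughout this
section, and
$$
\alpha:=a_P/M,\qquad g:=a_I+\alpha b .
$$

\subsection{Dissipativity of the speed loop}

\begin{lemma}\em
\label{lem1}
The function
$$
H:=\hal M\tw^2+\frac1g\int_{s^\star}^{s}f(\sigma)\,d\sigma
$$
is positive definite and radially unbounded in $(\tw,\tilde\chi)$. Along
\eqref{incm}, \eqref{pis} it satisfies
\begin{equation}
\label{doth}
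\dot H=-D+\tw T_e-\tfrac{\alpha}{g}fT_e,
\end{equation}
where
$$
D:=\tfrac1g\bigl[\alpha(f-b\tw)^2+a_Ib\tw^2+a_Ia_Wf\,\dz_{\bar s}(s)\bigr].
$$
Moreover,
\begin{align}
\label{dlow}
D&\ge\tfrac{\alpha a_I}{g^2}f^2+\tfrac{a_Ia_W}{g}f\,\dz_{\bar s}(s)\ge0,\\
\label{dotr}
|\dot r|&\le\ell\bigl(g|\tw|+\alpha|f|+\alpha|T_e|\bigr).
\end{align}
\end{lemma}

\begin{pf}
The first claim holds because $f$ is nondecreasing and has the sign of
$\tilde s=-a_I\tilde\chi-a_P\tw$. From \eqref{incm} and \eqref{pis},
\begin{equation}
\label{dots}
\dot s=-a_I\tw-\alpha(f-b\tw)-\alpha T_e-a_Ia_W\dz_{\bar s}(s).
\end{equation}
Then \eqref{doth} follows from the identity
\begin{multline*}
g\tw(f-b\tw)-a_If\tw-\alpha f(f-b\tw)\\
=-\alpha(f-b\tw)^2-a_Ib\tw^2 .
\end{multline*}
Writing $f=(f-b\tw)+b\tw$, the Cauchy--Schwarz inequality gives
$$
f^2\le\tfrac{g}{\alpha a_I}\bigl[\alpha(f-b\tw)^2+a_Ib\tw^2\bigr].
$$
Together with $f\,\dz_{\bar s}(s)\ge0$ this proves \eqref{dlow}. Finally,
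$\dot r=0$ almost everywhere on $\{|s|\ge\bar s\}$. On $\{|s|<\bar s\}$ we have
$|\dot r|\le\ell|\dot s|$, and the last term of \eqref{dots} vanishes. This
gives \eqref{dotr}.
\end{pf}

\subsection{Dissipativity of the current loop}

The natural storage function of the current loop is
$$
U_0:=\hal\|e\|_\call^2+\hal\|\tilde x_c\|^2_{K_I}.
$$
Its derivative contains $-e^\top\call\dot r$. If $\Delta\ne0$, then $\dot r$ is
quadratic in $e$, so this term is cubic and no constant gain dominates it. We
therefore put $p:=K_I\tilde x_c$ and use
\begin{equation}
\label{u}
\begin{gathered}
U:=U_0+(\tilde r+\theta)^\top\call\delta,\\
\delta:=\dz_{9S}(\tilde\imath),\qquad
\theta:=\sat_S\Bigl(\frac{p}{4k_p}\Bigr).
\end{gathered}
\end{equation}
The part $\tilde r^\top\call\delta$ replaces the factor $e$ in front of $\dot r$
by a bounded one. It also creates a term that is linear in the integrator state
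$p$, and the role of $\theta$ is to dominate that term.

\begin{lemma}\em
\label{lem2}
We have $|U-U_0|\le\frac14\|e\|_\call^2$. If \eqref{ki} holds, then along the
closed loop
\begin{equation}
\label{dotu}
\dot U\le-\tfrac k3|e|^2-\tw T_e+c_1|e|\bigl(|e|+|f|+|\tw|\bigr),
\end{equation}
where
\begin{align*}
c_1:={}&\tfrac14\Phi+4S\bar L+\tfrac54\|Z\|\bigl(1+\tfrac\ell m\bigr)\\
&+\bar L\ell\bigl[g+\alpha(1+c_0+8S|\Delta|)\bigr].
\end{align*}
\end{lemma}

\begin{pf}
Call an index $j\in\{d,q\}$ active if $|\tilde\imath_j|>9S$. Let
$\eta_j:=\tilde r_j+\theta_j$ if $j$ is active, and $\eta_j:=0$ otherwise. Since
$e=\tilde\imath-\tilde r$ and $|\tilde r|\le S$, an active index has
$|e_j|\ge|\tilde\imath_j|-S>8S$. Also
$e_j-\delta_j=\sat_{9S}(\tilde\imath_j)-\sat_{9S}(\tilde r_j)$. Hence, for both
indices,
\begin{equation}
\label{ele}
\begin{gathered}
|\delta_j|\le|e_j|,\qquad|\eta_j|\le\min\{2S,\tfrac14|e_j|\},\\
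|e_j-\delta_j|\le\min\{10S,|e_j|\}.
\end{gathered}
\end{equation}
As $U-U_0=\eta^\top\call\delta$, the first claim follows.

Differentiating \eqref{u} gives
$$
\dot U=(e+\eta)^\top\call\tfrac{di}{dt}+p^\top e-(e-\delta)^\top\call\dot r
+\delta^\top\call\dot\theta .
$$
Insert \eqref{ince} with $\tilde u=-p-ke$ and use \eqref{te}. The result is
$\dot U=-\tw T_e+A_1+A_2$, where
\begin{align*}
A_1:={}&-k(e+\eta)^\top e-\eta^\top p+\delta^\top\call\dot\theta,\\
A_2:={}&\tw r^\top\calj\call e-\tw\eta^\top\calj\lambda(i)\\
&-(e+\eta)^\top Z(e+\tilde r)-(e-\delta)^\top\call\dot r .
\end{align*}

Consider $A_1$. By \eqref{ele} its first term is at most $-\frac34k|e|^2$. For
the second, let $j$ be active. If $|p_j|\ge4k_pS$, then
$\theta_j=S\,\mathrm{sign}(p_j)$ and $-\eta_jp_j\le0$. Otherwise
$p_j=4k_p\theta_j$, and
$$
-\eta_jp_j=-4k_p(\tilde r_j\theta_j+\theta_j^2)\le k_p\tilde r_j^2
\le\tfrac1{64}k_pe_j^2 .
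$$
For the third term, $\dot p=K_Ie$ and \eqref{ki} give
$$
|\delta^\top\call\dot\theta|\le\frac{\bar L\|K_I\|}{4k_p}|e|^2
\le\tfrac14k_p|e|^2 .
$$
Since $k\ge k_p$, we obtain $A_1\le-\frac{31}{64}k|e|^2\le-\frac k3|e|^2$.

Now consider $A_2$. By \eqref{ele}, $|\eta|\le\min\{3S,\frac14|e|\}$ and
$|e-\delta|\le\min\{16S,|e|\}$. Using
$|\lambda(i)|\le\Phi+\hal S\bar L+\bar L|e|$, \eqref{bou} and \eqref{dotr}, the
four terms of $A_2$ are bounded in absolute value by, respectively,
\begin{align*}
&\hal S\bar L|\tw||e|,\\
&\bigl[\tfrac14(\Phi+\hal S\bar L)+3S\bar L\bigr]|\tw||e|,\\
&\tfrac54\|Z\||e|\bigl(|e|+\tfrac\ell m|f|\bigr),\\
&\bar L\ell|e|\bigl[g|\tw|+\alpha|f|+\alpha(c_0+8S|\Delta|)|e|\bigr].
\end{align*}
Adding them proves \eqref{dotu}.
\end{pf}

The function $W:=U+H$ is therefore positive definite and radially unbounded with
respect to \eqref{equ}. In its derivative the terms $\pm\tw T_e$ cancel.
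Estimating $fT_e$ by \eqref{bou}, we find that under \eqref{ki}
\begin{equation}
\label{dotw}
\dot W\le-\tfrac k3|e|^2-D+c_2|e|\bigl(|e|+|f|+|\tw|\bigr),
\end{equation}
where $c_2:=c_1+\frac\alpha gc_0(1+S|\Delta|)$. This constant does not depend on
$k_p$, $K_I$, $\nu$, $a_W$ or $\tau_L$.

\section{Main Results}
\label{sec5}

\subsection{Stability of the standard nested PI controller}

\begin{prop}\em
\label{pro1}
Consider the PMSM \eqref{sys}, with $R_m>0$ and arbitrary $L_d,L_q>0$, in closed
loop with \eqref{ref}, \eqref{pis}, \eqref{pic}. Let Assumptions~\ref{ass1}
and~\ref{ass2} hold, and take $\nu=0$, any $a_P,a_I>0$ and any $a_W\ge0$. Define
$$
\kmin:=6c_2+3c_2^2c_3^2,\quad
c_3:=\frac{g}{\sqrt{\alpha a_I}}+\sqrt{\frac{g}{a_Ib}} .
$$
If $k_p\ge\kmin$ and $K_I>0$ satisfies \eqref{ki}, the equilibrium \eqref{equ}
is GAS. The number $\kmin$ is independent of $\tau_L$, $K_I$ and $a_W$.

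If $L_d=L_q=L$ and $\gamma(s)=\col(0,s)$, the equilibrium is GAS for every
$K_I>0$ as soon as
\begin{equation}
\label{kpns}
k_p>\alpha\Phi L+\tfrac14c_4^2-R_s,
\end{equation}
where, with $\|Z\|^2=R_s^2+(L\omega^\star)^2$,
$$
c_4:=\frac{g\|Z\|+\alpha\Phi^2}{\Phi\sqrt{\alpha a_I}}
+\frac{L}{\sqrt b}\Bigl(\bar s\sqrt{\frac g{a_I}}+g\Bigr).
$$
\end{prop}

\begin{pf}
By \eqref{dlow} and the definition of $D$,
\begin{equation}
\label{dual}
|f|\le g\sqrt{\frac{D}{\alpha a_I}},\qquad|\tw|\le\sqrt{\frac{gD}{a_Ib}} .
\end{equation}
Hence $c_2|e|(|f|+|\tw|)\le\hal D+\hal c_2^2c_3^2|e|^2$, and \eqref{dotw} gives
\begin{equation}
\label{dec}
\dot W\le-\tfrac16k_p|e|^2-\hal D .
\end{equation}
So the equilibrium is stable and all solutions are bounded. The limit set of a
solution is invariant, and $W$ is constant on it. Integrating \eqref{dec} shows
that $e$, $f$ and $\tw$ vanish identically there. Now $f=0$ means $s=s^\star$,
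so $i=i^\star$ and $\chi=\chi^\star$. Then \eqref{ince} gives $\tilde u=0$, that
is, $\tilde x_c=0$. This proves GAS.

In the non-salient case we use $W_0:=U_0+H$. The computation in
Lemma~\ref{lem2}, with $\eta$ and $\delta$ omitted, gives
\begin{align*}
\dot W_0={}&-(k_p+R_s)|e|^2-D-e^\top Z\tilde r+Lr_q\tw e_d\\
&-Le_q\dot r_q-\tfrac\alpha g\Phi fe_q .
\end{align*}
Here $|\tilde r|=|f|/\Phi$ and $|r_q|\le\bar s$. By \eqref{dots} and the
Cauchy--Schwarz inequality, $|\dot r_q|\le g\sqrt{D/b}+\alpha\Phi|e|$. With
\eqref{dual} we get
$$
\dot W_0\le-(k_p+R_s-\alpha\Phi L)|e|^2+c_4|e|\sqrt D-D .
$$
Under \eqref{kpns} this is a negative definite form in $(|e|,\sqrt D)$, and the
proof ends as before.
\end{pf}

\begin{rmrk}\rm
The bound $\kmin$ is continuous in the motor parameters, in $\omega^\star$ and
in $(\ell,m,S)$. One controller therefore serves a whole compact set of motors
with friction and of desired speeds, for all loads satisfying
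Assumption~\ref{ass2}, provided Assumption~\ref{ass1} holds with a common $m$.
We have not tried to make $\kmin$ small. As $b\to0$, the leading term of
\eqref{kpns} is $L^2(\bar s+a_I)^2/(4b)$. The corresponding term in
\cite[Proposition~1]{ORT}, for a known constant reference, is
$L^2(i_q^\star)^2/(4b)$.
\end{rmrk}

\subsection{Motors without friction}

If $b=0$, then $D$ has no term in $\tw^2$. Anti-windup supplies a substitute
that grows linearly in $|\tw|$. It suffices if $k$ grows linearly too, which is
a form of nonlinear damping \cite{KKK}.

\begin{prop}\em
\label{pro2}
Consider the PMSM \eqref{sys}, with $R_m\ge0$, in closed loop with \eqref{ref},
\eqref{pis}, \eqref{pic}. Let Assumptions~\ref{ass1} and~\ref{ass2} hold and let
$a_P,a_I,a_W>0$.
\begin{itemize}
\item[(i)] For every $\nu>0$ there is $k_p^0$ such that \eqref{equ} is GAS
whenever $k_p\ge k_p^0$ and $K_I>0$ satisfies \eqref{ki}.
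\item[(ii)] Let $\nu=0$, and fix $K_I>0$ and a compact set of initial states.
For all sufficiently large $k_p$, \eqref{equ} is asymptotically stable and its
domain of attraction contains that set.
\end{itemize}
\end{prop}

\begin{pf}
Let $\varsigma:=\bar s-|s^\star|>0$ and
$$
\psi(x):=x\,\sat_\varsigma(x)=\min\{x^2,\varsigma|x|\}.
$$
Put $\sigma:=\sat_{\bar s}(s)-s^\star$. Then
$\tilde s=\sigma+\dz_{\bar s}(s)$, the two summands never have opposite signs,
and $|f|\ge m|\sigma|\ge m\min\{|\tilde s|,\varsigma\}$. Thus $f^2\ge mf\sigma$
and $f\tilde s\ge m\psi(\tilde s)$. Since $a_W>0$, \eqref{dlow} gives $c_5>0$
such that
\begin{equation}
\label{dpsi}
D\ge c_5\bigl(f^2+\psi(\tilde s)\bigr).
\end{equation}
Let $\xi:=-a_I\tilde\chi=\tilde s+a_P\tw$, $\mu:=a_I/a_P$ and
$\vartheta:=1+a_Pa_W$. From \eqref{pis},
$$
\dot\xi=-\mu\xi+\mu\bigl[\tilde s-a_Pa_W\dz_{\bar s}(s)\bigr],
$$
and the bracket is at most $\vartheta|\tilde s|$ in absolute value. So
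$\Psi:=\mu^{-1}\int_0^\xi\sat_\varsigma(x)\,dx\ge0$ satisfies
$$
\dot\Psi\le-\psi(\xi)+\vartheta|\tilde s||\sat_\varsigma(\xi)|
\le-\hal\psi(\xi)+2\vartheta^2\psi(\tilde s).
$$
The last step is clear if $2\vartheta|\tilde s|\le|\xi|$. Otherwise it follows
from $|\sat_\varsigma(\xi)|\le2\vartheta|\sat_\varsigma(\tilde s)|$.

Take $V:=W+\frac{c_5}{4\vartheta^2}\Psi$. As $a_P\tw=\xi-\tilde s$, we have
$$
4\bigl(\psi(\xi)+\psi(\tilde s)\bigr)\ge\psi(a_P\tw)
\ge\min\{a_P^2,a_P\varsigma\}\frac{\tw^2}{1+|\tw|}.
$$
Together with \eqref{dpsi} this gives $c_6>0$ such that
$$
-D+\frac{c_5}{4\vartheta^2}\dot\Psi\le-2c_6D_1,\quad
D_1:=f^2+\frac{\tw^2}{1+|\tw|}.
$$
Applying Young's inequality in \eqref{dotw}, we arrive at
\begin{equation}
\label{dotv}
\dot V\le-\bigl[\tfrac k3-c_7(1+|\tw|)\bigr]|e|^2-c_6D_1,
\end{equation}
where $c_7:=c_2+c_2^2/(2c_6)$. None of $c_5,c_6,c_7$ depends on $k_p$, $K_I$ or
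$\nu$.

For (i), take $k_p^0:=6c_7/\min\{1,\nu\}$. The bracket in \eqref{dotv} is then
at least $k/6$, and the limit set argument of Proposition~\ref{pro1} applies.

For (ii), note that \eqref{equ} does not depend on $k_p$. By the first claim of
Lemma~\ref{lem2}, $V\le\bar V$ on the given compact set, with $\bar V$
independent of $k_p$. On $\{V\le\bar V+1\}$ we have
$|\tw|\le\bar\omega:=\sqrt{2(\bar V+1)/M}$. If $k_p\ge6c_7(1+\bar\omega)$ and
\eqref{ki} holds, the bracket is at least $k_p/6$ on this set. Hence
$\{V\le\bar V\}$ is forward invariant, and the same argument applies in it.
\end{pf}

The next result shows that part (i) is false for $\nu=0$.

\begin{prop}\em
\label{pro3}
Consider the closed loop \eqref{sys}, \eqref{ref}, \eqref{pis}, \eqref{pic} with
$R_m=0$, $\tau_L\ne0$ and $\nu=0$. There is $\kappa_0>0$ such that, if
$\|K_I\|\le\kappa_0$, then for every $k_p>0$ some solutions satisfy
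$|\omega(t)|\to\infty$.
\end{prop}

\begin{pf}
Suppose $\tau<0$, and write $\lambda=\lambda(i)$. Since $T=0$ at $\lambda=0$,
there is $\epsilon_1>0$ such that $|T(i)|\le|\tau|/2$ whenever
$|\lambda|\le2\epsilon_1$. Let $\bar e$ be the maximum of $|i-\gamma(-\bar s)|$
on that set, and put
$$
\epsilon_2:=\frac{\epsilon_1\underline L}{2\bar L},\quad
\kappa_0:=\frac{\epsilon_2|\tau|}{4M\bar e},\quad\rho:=R_s+k_p .
$$
For $\omega>0$ define
\begin{align*}
N&:=\rho\call^{-1}\col(\Phi,0)+k_p\gamma(-\bar s)-K_Ix_c,\\
\Lambda&:=\lambda+\calj N/\omega .
\end{align*}
While $s\le-\bar s$ we have
$\dot\lambda=-(\omega\calj+\rho\call^{-1})\lambda+N$, and hence
$$
\dot\Lambda=-(\omega\calj+\rho\call^{-1})\Lambda
+\rho\call^{-1}\calj\frac N\omega+\calj\frac{d}{dt}\frac N\omega .
$$
For $\omega_0>|\omega^\star|$ consider the nonempty open set
$$
\{\omega>\omega_0,\ s<-\bar s,\ |N|<\epsilon_2\omega,\ |\Lambda|<\epsilon_1\}.
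$$
On its closure $|\lambda|\le2\epsilon_1$, so
$\frac{|\tau|}{2M}\le\dot\omega\le\frac{3|\tau|}{2M}$. At $s=-\bar s$ we have
$\dot s=-a_I\tw-a_P\dot\omega<0$. Next,
$|\dot N|\le\kappa_0\bar e<\epsilon_2\dot\omega$. Finally, at
$|\Lambda|=\epsilon_1$,
$$
\frac{d|\Lambda|}{dt}\le-\frac{\rho\epsilon_1}{2\bar L}
+\frac{2\epsilon_2|\tau|}{M\omega_0},
$$
which is negative for large $\omega_0$. Solutions then cannot leave the set.
They exist for all $t\ge0$, because $i$ and $\dot\omega$ are bounded in it, and
$\omega(t)\to\infty$. For $\tau>0$ the same argument applies with
$\omega<-\omega_0$, $s>\bar s$, $|N|<\epsilon_2|\omega|$ and $\gamma(\bar s)$ in
place of $\gamma(-\bar s)$.
\end{pf}

\subsection{The limiter cannot be removed}

The bounds of Proposition~\ref{pro1} grow with the current limit. The following
result shows that no finite bound survives when the limit is removed.

\begin{prop}\em
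\label{pro4}
Consider the PMSM \eqref{sys}, with $L_d=L_q=L$ and $R_m>0$, in closed loop with
the linear nested PI \eqref{pic}, \eqref{lin}, where $\nu=0$ and $K_I=k_iI_2$.
Let $\tau_L$ and $\omega^\star$ be arbitrary, and let $k_p,k_i,a_P,a_I>0$ satisfy
\begin{equation}
\label{fast}
k_p>\frac{2LR_m}{J}-R_s .
\end{equation}
Then the solutions starting in a nonempty open set are unbounded, so the
equilibrium is not GAS. This set contains every state in which $i$, $\omega$ and
$x_c$ have their equilibrium values and $|\chi|$ is large enough.
\end{prop}

\begin{pf}
We construct a function that increases, over a fixed time interval, from every
state outside a bounded set. This is a variant of Chetaev's argument
\cite{KHA}.

\emph{Step 1: coordinates.} Put $\beta:=b/M$, $\kappa:=k_i/L$,
$\tau_0:=\tau/M$, $\varrho:=(R_s+k_p)/L$, $\phi:=\Phi/(ML)$ and
$\varrho_1:=\varrho-2\beta$. Condition \eqref{fast} says that $\varrho_1>0$.
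With $x_c=\col(x_{cd},x_{cq})$, define
\begin{gather*}
a:=\dot\omega=\tfrac\Phi Mi_q-\beta\omega-\tau_0,\quad
y:=\tfrac\Phi Mi_d,\quad\zeta:=\tfrac\Phi Mx_{cd},\\
h:=\beta\omega^2-\kappa\zeta-2\beta y,\\
n:=\phi(k_pa_I\tilde\chi+k_i\tilde x_{cq})-\kappa\tw .
\end{gather*}
Then $(\tilde\chi,\omega,a,n,y,h)$ are global coordinates, and $\dot\zeta=y$.
Using $\dot x_{cq}=(Ma+b\tw)/\Phi+a_I\tilde\chi+a_P\tw$, the closed loop becomes
$\dot{\tilde\chi}=\tw$, $\dot\omega=a$ and
\begin{equation}
\label{new}
\begin{split}
\dot a&=-\alpha_1a-\alpha_2\tw-n-\omega y\\
\dot n&=\alpha_3\tw+\alpha_4\tilde\chi\\
\dot y&=-\varrho_1y+h+\omega a+\tau_0\omega\\
\dot h&=-(\kappa-2\beta\varrho_1)y-2\beta h-2\beta\tau_0\omega,
\end{split}
\end{equation}
with the positive constants
\begin{gather*}
\alpha_1=\varrho+\beta,\qquad
\alpha_2=\varrho\beta+\kappa+\phi(k_pa_P+\Phi),\\
\alpha_3=\kappa\beta+\phi(k_pa_I+k_ia_P),\qquad\alpha_4=\phi k_ia_I .
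\end{gather*}
All solutions exist for $t\ge0$. Indeed, the cubic terms cancel in the
derivative of $1+L|i|^2+M\omega^2+|x_c|^2+\chi^2$, so this function grows at
most exponentially.

\emph{Step 2: an almost increasing function.} Let
$\alpha_0:=(\kappa+2\beta\varrho_1)^{-1}$ and
\begin{align*}
F_1&:=\hal\alpha_4\tilde\chi^2-n\tw
-\hal(a^2+\alpha_2\tw^2+y^2+\alpha_0h^2),\\
F_2&:=a\tw+\hal\alpha_1\tw^2+n\tilde\chi-\hal\alpha_3\tilde\chi^2
+\tfrac{\kappa}{2\beta}\zeta^2 .
\end{align*}
From \eqref{new} and $\kappa\zeta=\beta\omega^2-h-2\beta y$ we obtain
\begin{align*}
\dot F_1={}&\alpha_1a^2
+\bigl[\varrho_1y^2-4\beta\varrho_1\alpha_0yh+2\beta\alpha_0h^2\bigr]\\
&-\alpha_3\tw^2-\tau_0\omega(y-2\beta\alpha_0h),\\
\dot F_2={}&\alpha_4\tilde\chi^2+a^2-\alpha_2\tw^2+\omega^\star\omega y
-\tfrac1\beta yh-2y^2 .
\end{align*}
The form in brackets is positive definite because
$0<2\beta\varrho_1\alpha_0<1$. Choose $\varepsilon\in(0,\alpha_4/\alpha_3)$ so
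small that it remains positive definite after subtracting
$\varepsilon(yh/\beta+2y^2)$. Set
$$
F:=F_1+\varepsilon F_2,\qquad Q:=a^2+y^2+h^2+\tilde\chi^2 .
$$
By Young's inequality there are $c,C>0$ such that
\begin{equation}
\label{dotf}
\dot F\ge2cQ-C(1+\omega^2).
\end{equation}

\emph{Step 3: the speed is dominated on average.} Let $\epsilon_0:=c/(C+c)$ and
fix $t_0>0$ with $\epsilon_0t_0^2>12$. All integrals and function norms below
are taken over $[0,t_0]$. We claim that there is $C_1$ such that every solution
satisfies
\begin{equation}
\label{ave}
\textstyle\int\omega^2\le\epsilon_0\int Q+C_1 .
\end{equation}
If not, there is a sequence of solutions with $B_j^2:=\int\omega_j^2\to\infty$
and $\int Q_j\le B_j^2/\epsilon_0$. Since $\dot\omega=a$, the functions
$\Omega_j:=\omega_j/B_j$ are bounded in the Sobolev space $H^1$. A subsequence
converges uniformly to a continuous $\Omega$ with $\int\Omega^2=1$.

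The variable $P:=\omega^2-2y$ obeys
$$
\dot P=2(\varrho_1y-h-\tau_0\omega).
$$
So $\dot P_j$ and $y_j$ have $L^2$ norms of order $B_j$, and therefore
$\Omega_j^2-P_j(0)/B_j^2\to0$ in $L^2$. Thus $\Omega^2$ is constant. By
continuity $\Omega$ is constant, with $\Omega^2=1/t_0$.

It follows that $\tilde\chi_j(t)/B_j=\tilde\chi_j(0)/B_j+\Omega t+o(1)$
uniformly on $[0,t_0]$. For every real $x$ we have
$\int(x+\Omega t)^2\ge\Omega^2t_0^3/12=t_0^2/12$. On the other hand,
$\int\tilde\chi_j^2/B_j^2\le1/\epsilon_0$. This contradicts the choice of $t_0$
and proves \eqref{ave}.

Integrating \eqref{dotf} and using \eqref{ave}, we find $C_2$ such that, along
every solution,
\begin{equation}
\label{inc}
\textstyle F(t_0)-F(0)\ge c\int(Q+\omega^2)-C_2 .
\end{equation}

\emph{Step 4: escape.} Let $\mathcal B$ be the set of initial states for which
$F(t_0)-F(0)<1$. We show that $\mathcal B$ is bounded; all bounds in this
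paragraph are uniform over $\mathcal B$. By \eqref{inc}, the functions
$\tilde\chi,\omega,a,y,h$ are bounded in $L^2$. Hence $\tilde\chi$ and $\omega$
are bounded in $H^1$, and so in the supremum norm. By \eqref{new} the same then
holds for $y$ and $h$. Moreover, $\dot n$ is bounded in the supremum norm and
$\dot a+n$ in $L^2$. Multiplying $\dot a+n$ by $t(t_0-t)$ and integrating by
parts bounds $\int t(t_0-t)n$, so $n$ is bounded in the supremum norm. Then
$\dot a$ is bounded in $L^2$, and $a$ in the supremum norm. Thus $\mathcal B$ is
bounded.

Let $\bar F:=\sup_{\mathcal B}F<\infty$. If $F(0)>\bar F$, induction gives
$F(jt_0)\ge F(0)+j$ for all integers $j\ge0$, so the solution is unbounded. The
set $\{F>\bar F\}$ is open. If only $\chi$ differs from its equilibrium value,
then
$$
F=\bigl[\hal(\alpha_4-\varepsilon\alpha_3)+\varepsilon\phi k_pa_I\bigr]
\tilde\chi^2+\mathrm{const},
$$
which exceeds $\bar F$ for large $|\chi|$.
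\end{pf}

\begin{rmrk}\rm
The variable $P$ is borrowed from the theory of the Lorenz equations, whose
relation to the non-salient motor is well known \cite{HEM}.
Proposition~\ref{pro4} concerns the controller \eqref{pic}, \eqref{lin} exactly
as written. It is not a statement about modified schemes, such as the smooth
version studied in \cite{VT}.
\end{rmrk}

\begin{rmrk}\rm
Take a non-salient motor with friction, $\gamma(s)=\col(0,s)$, $a_W=0$,
$K_I=k_iI_2$, a limit satisfying Assumption~\ref{ass2}, and $k_p$ satisfying
\eqref{kpns} and \eqref{fast}. The loops of Propositions~\ref{pro1}
and~\ref{pro4} then differ only by the saturation in \eqref{ref}. The first is
GAS, while the second has unbounded solutions.
\end{rmrk}

\section{Conclusions and Future Research}
\label{sec6}

The stability theorem of \cite{ORT} extends from the current loop to the
complete current-limited speed drive, with arbitrary saliency, MTPA references
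and an unknown feasible load. As in that theorem, it requires some friction and
a large proportional gain. Friction can be replaced by anti-windup together with
a scheduled gain. For non-salient motors with friction, the extension is false
without the limiter. The results are analytical, and no simulations are
reported. The following questions remain open.

\noindent - For $R_m=0$ and constant gains we have proved only semiglobal
stability. Proposition~\ref{pro3} does not exclude GAS when $k_p$ and $K_I$ are
both large.

\noindent - Proposition~\ref{pro4} does not cover salient motors, frictionless
motors, or gains that violate \eqref{fast}.

\noindent - The gain bounds are only sufficient, and we do not know whether
\eqref{ki} is needed for salient motors.

\noindent - The model \eqref{sys} has no voltage limit, sampling or magnetic
saturation. These effects restrict the gains and the operating range of a real
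drive.

\end{document}
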